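# The Optimal Weight Budget for Neural Network Lower Bounds on the MMSE under the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training loss of a two-layer neural network gives a lower bound for the minimum mean-square error (MMSE), provided that the network can approximate the conditional expectation. Diaz, Kairouz and Sankar verified this condition for the additive Gaussian mechanism by bounding a Barron constant, and left open how sharp their bounds are for small noise $\sigma$. We determine, up to constant factors, the total output weight that a network needs for its bias to be at most $\epsilon$ for every distribution. The setting is a bounded attribute, features in the unit ball of $\mathbb R^d$ with $d$ fixed, a release confined to a fixed ball, and sufficiently small $\sigma$ and $\epsilon$. For monotone sigmoidal activations the answer is
$$\min\Big\{\sigma^{-(d+1)/2}\big(\log\tfrac1\epsilon\big)^{(d-1)/4},\ \sigma^{-(d^2+1)/(d+1)}\Big\}.$$
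The second term is the worst-case variation of the conditional expectation with respect to half-spaces. We also find the exact order for ReLU networks. The converse comes from a lattice of randomly labeled atoms, each surrounded by a small sphere of uninformative mass.

## I. Introduction

Features $X\in\mathbb R^d$ that are harmless in themselves may reveal a private attribute $Y$. A data holder can limit this risk by publishing a noisy version $\tilde X$ instead. In estimation-theoretic privacy [2], the resulting protection is measured by $\mathrm{mmse}(Y|\tilde X)$, so a guarantee is a lower bound on this quantity.

Diaz, Kairouz and Sankar [1] obtain such guarantees from samples. They minimize the empirical square loss over two-layer networks and subtract a correction governed by the Barron constant [3] of the conditional expectation $\eta$. This constant bounds the total output weight of a network that represents $\eta$.

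For scalar features, binary $Y$ and Gaussian noise of small standard deviation $\sigma$, they bound the Barron constant by $O(\sigma^{-4}\log(1/\sigma))$ under conditions on the class supports. They also state the order $O(\sigma^{-3}\log(1/\sigma))$ for a log-likelihood ratio. They leave open whether these orders are optimal and whether the analysis extends to ReLU networks.

We ask how much weight is really needed. For bounded data in any fixed dimension, and for small $\sigma$, we find the order of the least budget that keeps the bias of the estimator below a small tolerance $\epsilon$ for every distribution. The two extreme cases are as follows.

| Hidden activation | Fixed small $\epsilon>0$ | $\epsilon=0$ |
|---|---|---|
| Monotone sigmoidal | $\sigma^{-(d+1)/2}$ | $\sigma^{-(d^2+1)/(d+1)}$ |
| ReLU | $\sigma^{-(d+3)/2}$ | $\sigma^{-(d+1)}$ |

In dimensions one, two and three, zero bias thus costs $\sigma^{-1}$, $\sigma^{-5/3}$ and $\sigma^{-5/2}$ with sigmoidal units. With a small constant multiple of these budgets, there are distributions for which the estimator overstates privacy even with unlimited data.

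No sharper estimate of the Barron constant could give the scalar result. For $X=Y\sim\mathrm{Unif}(\{\pm1\})$, truncation gives $\eta(x)=\tanh(x/\sigma^2)$. Its Barron constant on $[-r,r]$ is at least $r\eta'(0)=r/\sigma^2$.

The upper bound splits $\eta$ into bumps supported on ellipsoids. Thin ellipsoids are few and are paid for one at a time. Thick ellipsoids are many, but they can share neurons. The extremal example sits exactly where these two estimates meet.

Section II fixes the setting, and Section III states the results. Section IV proves the upper bound, and Section V constructs the example. Section VI records what remains open. Three lemmas are proved in the appendices.

**Related Work.** Welfert *et al.* [5] continue the program of [1]. They bound the approximation error of sigmoid-linear predictors for specific data models. Our bounds are uniform over all bounded distributions.

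Variation with respect to half-spaces is due to Barron [4], and estimation under such a constraint is studied by Bach [6]. The best general bound that we know for our problem is the Sobolev embedding of Mao, Siegel and Xu [7]. With the pointwise estimates $|\nabla^j\eta|\le C_j\sigma^{-2j}$, it gives $\sigma^{-(d+1)}$ for sigmoidal units and $\sigma^{-(d+3)}$ for ReLU units. We use this embedding for the thick ellipsoids.

The connection between network weights and the Radon transform, which underlies our converse, is developed in [9], [10]. The cost of a single radial bump is studied in [9], [11].

Our ellipsoids are analogues of Macbeath regions. The idea of counting small regions by packing their polars is due to Arya, Arya, da Fonseca and Mount [12]; we prove the version that we need. The partition of unity follows Hörmander [13, Sec. 1.4]. See also [14] for such partitions on Macbeath ellipsoids.

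**Notation.** We write $B_t$ for the closed Euclidean ball of radius $t$ about the origin, and $K_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$. The measure $du$ is the uniform probability measure on $S^{d-1}$. The dimension $d\ge1$ and a radius $r\ge1$ are fixed, and $B:=B_r$. The positive constants $c,C$ depend only on $d$ and $r$, and may change between occurrences.

## II. Problem Setting and Preliminaries

### A. Additive Gaussian Mechanism

Throughout, $|X|\le1$, $|Y|\le1$ and $0<\sigma\le1$. Let $X^\sigma=X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. Following [1], the release $\tilde X$ is confined to $B$ in one of two ways.

- *Truncation* conditions the pair $(X^\sigma,Y)$ on $X^\sigma\in B$.
- *Randomization* replaces a value outside $B$ by an independent uniform point of $B$.

All results hold for either choice. Let $p$ be the density of $\tilde X$, and let $\eta(x)=\mathbb E[Y|\tilde X=x]$. Put
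$$p_0(x)=\mathbb E[K_\sigma(x-X)],\qquad f_0(x)=\mathbb E[YK_\sigma(x-X)].$$
Under truncation, $p=p_0/\mathbb P(X^\sigma\in B)$ and $\eta=f_0/p_0$. Under randomization,
$$p=p_0+q,\qquad \eta=\frac{f_0+q'}{p_0+q},\qquad |q'|\le q:=\frac{\mathbb P(X^\sigma\notin B)}{\mathrm{vol}(B)},\tag{1}$$
where $q'$ is a constant. We extend $p$ and $\eta$ to $\mathbb R^d$ by these formulas.

We have $e^{|x|^2/2\sigma^2}K_\sigma(x-X)=K_\sigma(X)e^{x\cdot X/\sigma^2}$ and $e^{|x|^2/2\sigma^2}=\mathbb E[e^{x\cdot Z/\sigma}]$. Hence, in both cases, there are a finite positive measure $\mu$ and a function $y$ with $|y|\le1$ such that
$$\Lambda(x):=\log p(x)+\frac{|x|^2}{2\sigma^2}=\log\int e^{x\cdot\xi}\mu(d\xi),\qquad \eta(x)=e^{-\Lambda(x)}\int y(\xi)e^{x\cdot\xi}\mu(d\xi).\tag{2}$$
In particular, $\Lambda$ is smooth and convex. Moreover,
$$\sup_{B_{3r}}|\nabla\Lambda|\le C\sigma^{-2},\qquad \int_{B_{3r}}p\le C.\tag{3}$$
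The first bound holds because $\sigma^2\nabla\Lambda(x)$ is a convex combination of $x$ and a point of $B_1$. The second follows from $q\le C$ and $\mathbb P(X^\sigma\in B)\ge c$. For the latter, note that $B\cap(X+B_\sigma)$ contains a ball of radius $\sigma/2$.

### B. MMSE Estimation with a Weight Budget

Let $\mathcal H_A^m$ consist of the networks of arbitrary finite width
$$h(x)=c_0+\sum_{l=1}^kc_l\,\phi(a_l\cdot x+b_l),\qquad \sum_{l=0}^k|c_l|\le A.$$
The index $m$ specifies the activation.

- For $m=0$, $\phi$ is any fixed nondecreasing function with limits $\pm1$ at $\pm\infty$. The parameters $a_l,b_l$ are unrestricted.
- For $m=1$, $\phi(z)=z_+$, with the normalization $|a_l|=1$ and $|b_l|\le r$.

Given $n$ independent released pairs, define
$$\widehat{\mathrm{mmse}}_{A,n}:=\inf_{h\in\mathcal H^m_A}\frac1n\sum_{j=1}^n\big(Y_j-h(\tilde X_j)\big)^2 .$$
The estimator $\mathrm{mmse}_{k,n}$ of [1] takes the same infimum over sigmoidal networks of width $k$ with unrestricted weights.

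Write $\|\cdot\|_p$ for the $L^2$ norm under the law of $\tilde X$. Then
$$\mathbb E\big[(Y-h(\tilde X))^2\big]=\mathrm{mmse}(Y|\tilde X)+\|\eta-h\|_p^2.\tag{4}$$
We call $\inf_{h\in\mathcal H_A^m}\|\eta-h\|_p^2$ the *bias* at budget $A$.

### C. Variation Norms

The *variation* $V_m(g)$ is the least $A$ for which $g$ belongs to the closure of $\mathcal H_A^m$ in $L^2(B)$. Since $p$ is continuous and positive on $B$, the bias vanishes exactly when $A\ge V_m(\eta)$.

The norm $V_0$ does not depend on $\phi$. Indeed, $\phi$ is almost everywhere an average of shifts of $\mathrm{sgn}$, and $\phi(tz)\to\mathrm{sgn}(z)$ for $z\ne0$ as $t\to\infty$. We use two known results, rescaled to $B$.

**Proposition 1** ([7, Theorem 1]). *For $m\in\{0,1\}$, we have $V_m(g)\le C\|g\|_{H^{m+(d+1)/2}(\mathbb R^d)}$.*

**Proposition 2** ([8, Theorem 3]; this case is due to Ma, Siegel and Xu). *If $V_0(g)<\infty$, then for every $k$ some threshold network $h$ of width $k$ satisfies*
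$$\|g-h\|_{L^\infty(B)}\le CV_0(g)\,k^{-1/2-1/(2d)}.$$

## III. MMSE Lower Bounds

With the convention $\log(1/0)=\infty$, define
$$\lambda_{\sigma,\epsilon}:=\min\Big\{\frac{\sqrt{\log(1/\epsilon)}}{\sigma},\ \sigma^{-2d/(d+1)}\Big\},\qquad R_m(\sigma,\epsilon):=\frac1\sigma\,\lambda_{\sigma,\epsilon}^{\,m+(d-1)/2}.$$

### A. Identity Output

The next two theorems show that the optimal budget has order $R_m(\sigma,\epsilon)$.

**Theorem 1.** *Let $m\in\{0,1\}$, $0<\sigma\le1$ and $0\le\epsilon\le1/2$. For every distribution with $|X|\le1$ and $|Y|\le1$, there is $g:B\to[-1,1]$ such that*
$$\|\eta-g\|_p^2\le\epsilon\qquad\text{and}\qquad V_m(g)\le CR_m(\sigma,\epsilon).$$

**Theorem 2.** *There are $c,\sigma_0,\epsilon_0>0$, depending only on $d$ and $r$, with the following property. For $m\in\{0,1\}$, $0<\sigma\le\sigma_0$ and $0\le\epsilon\le\epsilon_0$, some distribution with $|X|\le1$ and $Y\in\{\pm1\}$ has bias greater than $\epsilon$ at budget $cR_m(\sigma,\epsilon)$.*

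Taking $\epsilon=0$ and suprema over the admissible distributions gives, for $\sigma\le\sigma_0$,
$$\sup V_0(\eta)\asymp\sigma^{-(d^2+1)/(d+1)},\qquad \sup V_1(\eta)\asymp\sigma^{-(d+1)}.$$
The statistical meaning of the two theorems is as follows.

**Corollary 1.** *Under the assumptions of Theorem 1, if $A\ge CR_m(\sigma,\epsilon)$, then with probability at least $1-\delta$,*
$$\widehat{\mathrm{mmse}}_{A,n}-\epsilon-2\sqrt{\frac{2\log(1/\delta)}n}\le\mathrm{mmse}(Y|\tilde X).\tag{5}$$
*For the distribution in Theorem 2 and any fixed $A\le cR_m(\sigma,\epsilon)$ and $\delta\in(0,1)$, the probability of (5) tends to zero as $n\to\infty$.*

*Proof.* The function $g$ of Theorem 1 is an almost everywhere limit of elements of $\mathcal H_A^m$. So the estimator is almost surely at most the empirical loss of $g$. The individual losses lie in $[0,4]$, and (5) follows from (4) and Hoeffding's inequality.

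For the converse, the neurons form a bounded VC-subgraph class. Their absolutely convex hull, and the associated square losses, therefore obey a uniform law of large numbers [15]. By (4), the estimator converges in probability to the MMSE plus the bias. ∎

Theorem 1 also strengthens the guarantee for the original estimator.

**Corollary 2.** *Let $|X|\le1$, $|Y|\le1$, $0<\sigma\le1$ and $k\ge2$. With probability at least $1-\delta$,*
$$\mathrm{mmse}_{k,n}-C\,\frac{(\log k)^{(d-1)/2}}{(k\sigma^d)^{1+1/d}}-7\sqrt{\frac{\log(1/\delta)}n}\le\mathrm{mmse}(Y|\tilde X).$$

*Proof.* Apply Theorem 1 with $\epsilon=k^{-2}$, and then Proposition 2. This gives a threshold network $h$ of width $k$ with
$$\|g-h\|_{L^\infty(B)}^2\le\Delta:=C(\log k)^{(d-1)/2}(k\sigma^d)^{-1-1/d}.$$
If $\Delta\ge1$, the claim follows from $\mathrm{mmse}_{k,n}\le1$. Otherwise $|h|\le2$ almost everywhere, and $\|\eta-h\|_p^2\le2k^{-2}+2\Delta\le C\Delta$. The function $h$ is an almost everywhere limit of sigmoidal networks of width $k$. We conclude as before, with losses in $[0,9]$. ∎

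For $d=1$ the approximation term is $C/(k\sigma)^2$, so width $k\gg1/\sigma$ suffices. The two small-noise orders stated in [1] call for widths of at least $\sigma^{-8}$ and $\sigma^{-6}$, respectively.

### B. Hyperbolic Tangent Output

The second estimator of [1] applies $\tanh$ to the output of the network. For polynomially small tolerances, this cannot lower the order of the budget.

**Theorem 3.** *There are $c,\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and $0\le\epsilon\le\sigma^{2(d+1)(8d+2)}$, some distribution with $|X|\le1$ and $Y\in\{\pm1\}$ satisfies*
$$\inf_{h\in\mathcal H_A^0}\|\eta-\tanh\circ h\|_p^2>\epsilon\qquad\text{for }A=cR_0(\sigma,\epsilon).$$

## IV. A General Bound for the Variation

### A. Decomposition into Ellipsoids

Let $\Psi(x)=\Lambda(x)+|x|^2/2\sigma^2$, and define
$$D_x(v)=\Psi(x+v)+\Psi(x-v)-2\Psi(x),\qquad M_x=\{v:D_x(v)\le1\}.$$
The function $D_x$ is even and convex, with $D_x(0)=0$ and $D_x(v)\ge|v|^2/\sigma^2$. Thus $M_x$ is a symmetric convex body contained in $B_\sigma$. It describes the scale on which $\eta$ is smooth near $x$.

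**Lemma 1.** *There are finitely many points $x_i\in B$, ellipsoids $E_i=T_iB_1$ with $T_i$ invertible, and smooth functions $\pi_i:\mathbb R^d\to[0,1]$ with the following properties.*

*(a) Each $\pi_i$ is supported in $x_i+E_i$, no point lies in more than $C$ of these sets, and $\sum_i\pi_i=1$ on $B$.*

*(b) For every $x\in x_i+E_i$, we have $E_i\subset M_x\subset64\sqrt d\,E_i$.*

*(c) The derivatives of $z\mapsto(\pi_i\eta)(x_i+T_iz)$ of order at most $d+2$ are bounded by $C$.*

*(d) $\sum_i1/\mathrm{vol}(E_i)\le C\sigma^{-2d}$.*

The proof is in Appendix A. Write $\eta_i=\pi_i\eta$, and let $\lambda_i=\|T_i^{-1}\|$ be the reciprocal of the shortest semi-axis of $E_i$. All semi-axes are at most $\sigma$, so $\lambda_i\ge1$ and $\mathrm{vol}(E_i)\le C\sigma^{d-1}/\lambda_i$. Part (d) then gives
$$\sum_i\lambda_i\le C\sigma^{-(d+1)},\qquad \sum_i\lambda_i^2\,\mathrm{vol}(E_i)\le C\sigma^{-2}.\tag{6}$$
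For $\lambda\ge1$, let $g_\lambda=\sum_{\lambda_i\le\lambda}\eta_i$ be the contribution of the thick ellipsoids. Note that $|g_\lambda|\le1$ on $B$.

### B. Thick and Thin Ellipsoids

**Lemma 2.** *For $m\in\{0,1\}$ and $\lambda\ge1$,*
$$V_m(g_\lambda)\le C\sigma^{-1}\lambda^{m+(d-1)/2},\qquad V_m(\eta-g_\lambda)\le C\sigma^{-(d+1)}\lambda^{m-1}.$$

*Proof.* For integers $1\le j\le d+2$, parts (a) and (c) of Lemma 1 and (6) give
$$\|g_\lambda\|_{H^j}^2\le C\sum_{\lambda_i\le\lambda}\lambda_i^{2j}\mathrm{vol}(E_i)\le C\sigma^{-2}\lambda^{2j-2}.$$
The Cauchy–Schwarz inequality in the Fourier domain extends this bound to the half-integers between $1$ and $d+2$. Proposition 1 yields the first claim.

For the second claim, it suffices by (6) to prove $V_m(\eta_i)\le C\lambda_i^m$. Let $f(z)=\eta_i(x_i+T_iz)$, which is supported in $B_1$. Fourier inversion in polar coordinates gives, on all of $\mathbb R^d$,
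$$f(z)=\int_{S^{d-1}}F_u(u\cdot z)\,du,\qquad F_u(t)=c_d\int_{\mathbb R}|\omega|^{d-1}\hat f(\omega u)e^{\mathrm i\omega t}d\omega.$$
By (c), both $\hat f(\xi)$ and $\nabla\hat f(\xi)$ are bounded by $C(1+|\xi|)^{-d-2}$. Hence $F_u$ and $F_u'$ are bounded by $C$. Also, the Fourier transforms of $F_u'$ and $F_u''$ are bounded in $H^1(\mathbb R)$, so $\|F_u'\|_{L^1}+\|F_u''\|_{L^1}\le C$.

It follows that $\eta_i$ is an average of ridge functions $F(e\cdot x)$, where $|e|=1$, $F(t)=F_u(at+b)$ and $0<a\le\lambda_i$. For $|t|\le r$,
$$\begin{aligned}F(t)&=\frac{F(r)+F(-r)}2+\frac12\int_{-r}^rF'(t')\,\mathrm{sgn}(t-t')\,dt'\\&=F(-r)+F'(-r)(t+r)_++\int_{-r}^rF''(t')(t-t')_+\,dt'.\end{aligned}$$
These representations have total weights at most $C$ and $C\lambda_i$, respectively. ∎

Thin ellipsoids also carry little probability, so they can be dropped when some bias is allowed.

**Lemma 3.** *If $\lambda=256\sqrt d\,t/\sigma$ with $1\le t\le1/\sigma$, then $\|\eta-g_\lambda\|_p^2\le Ct^de^{-t^2}$.*

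*Proof.* On $B$, the function $|\eta-g_\lambda|$ is at most the indicator of
$$\mathcal U=B\cap\bigcup_{\lambda_i>\lambda}(x_i+E_i).$$
Fix $x\in\mathcal U$. By (b), some $v$ with $|v|=64\sqrt d/\lambda=\sigma/(4t)$ lies outside $M_x$. Put $w=4t^2v$. Then $|w|=t\sigma$, and convexity gives $D_x(w)\ge4t^2$. Since $\log p(x)=\Psi(x)-|x|^2/\sigma^2$,
$$\log p(x+w)+\log p(x-w)-2\log p(x)\ge2t^2.$$
Therefore $p(x)\le e^{-t^2}\max_\pm p(x\pm w)$.

For any $z$ and any $|v'|\le\sigma$, convexity of $\Lambda$ gives $p(z)\le\sqrt e\,[p(z+v')+p(z-v')]/2$. Averaging over $v'\in B_\sigma$ at $z=x\pm w$, we obtain
$$p(x)\le Ce^{-t^2}\sigma^{-d}\int_{x+B_{2t\sigma}}p.$$
Integrate over $x\in\mathcal U$. Since $t\sigma\le1\le r$, Fubini's theorem and (3) give $\int_{\mathcal U}p\le Ct^de^{-t^2}$. ∎

*Proof of Theorem 1.* The two bounds in Lemma 2 have the same order at $\lambda_*=\sigma^{-2d/(d+1)}$. Hence
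$$V_m(\eta)\le C\sigma^{-1}\lambda_*^{m+(d-1)/2},$$
which settles the case $\epsilon=0$.

For $\epsilon>0$, let $t$ be a constant multiple of $\sqrt{\log(1/\epsilon)}$, large enough that $t\ge1$ and the bound in Lemma 3 is at most $\epsilon$. Set $\lambda=256\sqrt d\,t/\sigma$. If $\lambda\le\lambda_*$, then $t\le1/\sigma$ and we take $g=g_\lambda$. Otherwise we take $g=\eta$. Both cases give the claim, because $\min\{\lambda,\lambda_*\}\le C\lambda_{\sigma,\epsilon}$. ∎

## V. An Extremal Example

### A. Construction

For a parameter $L\ge1$, put
$$s=\sigma\sqrt L,\qquad \lambda=\frac{\sqrt L}\sigma,\qquad \nu=\frac{s^{-d}}\lambda=\sigma^{-(d-1)}L^{-(d+1)/2}.$$
We assume that $s\le s_0$ for a sufficiently small constant $s_0$.

The conditional expectation will change across about $s^{-d}$ spheres of radius $s$, within layers of thickness $1/\lambda$. Up to constants, $\nu$ is the mean number of these spheres to which a random hyperplane is tangent within $1/\lambda$.

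Let $U$ be uniform on $S^{d-1}$, and let $\Omega(t)=\mathbb E[e^{tU_1}]$. This function increases on $[0,\infty)$, and Laplace's method gives
$$\Omega(t)\sim c_d\,e^tt^{-(d-1)/2}\qquad(t\to\infty).\tag{7}$$
Set $\kappa=e^{2L}/\Omega(2L)$, so that $\kappa\asymp L^{(d-1)/2}$.

Let $z_1,\dots,z_N$ be the points of $8s\mathbb Z^d\cap B_{1/2}$. Call $i$ *active* if $|z_i|\le1/8$. Choose $\alpha_i\in\{\pm1\}$ for active $i$, and put $\alpha_i=0$ otherwise. To generate $X$ and $Y\in\{\pm1\}$, first draw $i$ uniformly.

- With probability $1/(1+\kappa)$, set $X=z_i$ and give $Y$ mean $\alpha_i/2$.
- Otherwise, set $X=z_i+2sU$ and let $Y$ be an independent uniform sign.

For small $s_0$ we have $|X|\le3/4$. Define
$$Q(x)=\frac{\Omega(2\lambda|x|)}{\Omega(2L)},\qquad \beta(x)=\frac{\mathbf 1_{|x|\le2s}}{2(1+Q(x))},\qquad G(x)=\sum_i\alpha_i\beta(x-z_i).$$
The summands of $G$ have disjoint supports, and $|G|\le1/2$.

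**Lemma 4.** *On $B_{1/3}$, we have $p\ge ce^{-8dL}$ and $|\eta-G|\le Ce^{-L}$.*

*Proof.* Since $\kappa\,\mathbb E[K_\sigma(x-2sU)]=K_\sigma(x)Q(x)$,
$$p_0(x)=\frac{\sum_iK_\sigma(x-z_i)(1+Q(x-z_i))}{N(1+\kappa)},\qquad f_0(x)=\frac{\sum_i\alpha_iK_\sigma(x-z_i)}{2N(1+\kappa)}.$$
Every $x\in B_{1/3}$ is within $4\sqrt d\,s$ of some $z_i$, and $N\le Cs^{-d}$. Thus
$$p(x)\ge p_0(x)\ge \frac{cL^{d/2}}{1+\kappa}e^{-8dL}\ge ce^{-8dL}.$$

If $|x-z_i|>2s$ for all $i$, then $G(x)=0$ and $|f_0/p_0|\le\Omega(2L)/\Omega(4L)\le Ce^{-2L}$.

Suppose instead that $|x-z_i|\le2s$ for some $i$. Keeping only the $i$th terms of $f_0$ and $p_0$ gives the ratio $G(x)$. The mass attached to a center $z_i+8sv$, with $v\in\mathbb Z^d\setminus\{0\}$, is at distance at least $4s|v|$ from $x$. Relative to the $i$th term, the other terms of $p_0(x)$ therefore sum to at most
$$(1+\kappa)e^{2L}\sum_{v\ne0}e^{-8L|v|^2}\le Ce^{-L}.$$
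So $|f_0/p_0-G|\le Ce^{-L}$ in both cases.

Under randomization, $q\le Ce^{-c/\sigma^2}=Ce^{-cL/s^2}$. For small $s_0$, (1) gives $|\eta-f_0/p_0|\le2q/p_0\le Ce^{-L}$ on $B_{1/3}$. ∎

### B. Testing Against Hyperplanes

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B_{1/4}$ and is supported in $B_{1/3}$. Given $W\in C_c^\infty(\mathbb R)$, put $w=W^{(d+2)}$ and define
$$\mathcal Th(u,b)=\lambda\int h(x)\chi(x)\,w\big(\lambda(u\cdot x-b)\big)\,dx,\qquad(u,b)\in S^{d-1}\times\mathbb R.$$
Norms of $\mathcal Th$ refer to the measure $du\,db$.

**Lemma 5.** *For $h\in L^2(B)$ and $m\in\{0,1\}$, with constants that may also depend on $W$,*
$$\|\mathcal Th\|_{L^1}\le C\lambda^{-(d-1)/2}\|h\|_{L^2(B_{1/3})},\qquad \|\mathcal Th\|_{L^1}\le C\lambda^{-d-m}V_m(h).$$

**Lemma 6.** *Let $\Theta$ be the identity or $\mathrm{artanh}$. There is a choice of $W$, depending only on $d$ and $\Theta$, such that for every $L$ above a constant, some signs $\alpha_i$ give*
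$$\|\mathcal T(\Theta\circ G)\|_{L^1}\ge c\lambda^{-(d-1)/2}L^{-1/2}\min\{1,\sqrt\nu\}.$$

These lemmas are proved in Appendices B and C. With the signs of Lemma 6, the triangle inequality shows that every $h$ satisfies
$$C\lambda^{-m-(d+1)/2}V_m(h)\ge cL^{-1/2}\min\{1,\sqrt\nu\}-C\|h-\Theta\circ G\|_{L^2(B_{1/3})}.\tag{8}$$

*Proof of Theorem 2.* Let $\Theta$ be the identity, and let $L_0$ be a large constant. For $d=1$, take $L=L_0$, so that $\nu=1/L_0$. For $d\ge2$, take
$$L=\min\Big\{\frac{\log(1/\epsilon)}{8d+2},\ \sigma^{-2(d-1)/(d+1)}\Big\},\tag{9}$$
so that $\nu\ge1$ and $s\le\sigma^{2/(d+1)}$. If $\sigma_0$ and $\epsilon_0$ are small, then in both cases
$$L\ge L_0,\qquad s\le s_0,\qquad e^{-(8d+2)L}\ge\epsilon,\qquad\lambda\ge c\lambda_{\sigma,\epsilon}.$$

Suppose that $\|\eta-h\|_p^2\le2e^{-(8d+2)L}$. By Lemma 4, $\|h-G\|_{L^2(B_{1/3})}\le Ce^{-L}$. The first term on the right of (8) is at least $c/L$, so for large $L_0$ it is at least twice the second. Consequently,
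$$V_m(h)\ge c\lambda^{m+(d+1)/2}L^{-1/2}=c\sigma^{-1}\lambda^{m+(d-1)/2}\ge cR_m(\sigma,\epsilon).$$
At half this budget, the bias is therefore at least $2e^{-(8d+2)L}>\epsilon$. ∎

*Proof of Theorem 3.* Let $d=1$ and $h\in\mathcal H_A^0$. Then $\tanh\circ h$ is bounded by $A$ and has total variation at most $2A$. Thus $V_0(\tanh\circ h)\le2A$, and Theorem 2 applies.

For $d\ge2$, use $\Theta=\mathrm{artanh}$ and (9). For small $\sigma_0$, the assumption on $\epsilon$ gives $L\ge2(d+1)\log(1/\sigma)$. Let $h\in\mathcal H_A^0$ with $A\le R_0(\sigma,\epsilon)\le\sigma^{-(d+1)}$, and suppose that
$$\|\eta-\tanh\circ h\|_p^2\le2e^{-(8d+2)L}.$$
Since $|G|\le1/2$, we have pointwise
$$|h-\mathrm{artanh}\,G|\le C(1+|h|)\,|\tanh h-G|.$$
For $|h|\le1$ this is the mean value theorem. For $|h|>1$ it follows from $|\tanh h-G|>1/4$. Lemma 4 now gives
$$\|h-\Theta\circ G\|_{L^2(B_{1/3})}\le C\sigma^{-(d+1)}e^{-L}\le Ce^{-L/2}.$$
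We conclude from (8) as in the previous proof. ∎

## VI. Summary and Final Remarks

For bounded data in fixed dimension, and for small noise and tolerance, we have found the order of the weight budget that makes a two-layer network a valid source of MMSE lower bounds. For $d\ge2$, the budget grows as a power of $\log(1/\epsilon)$ and saturates when $\log(1/\epsilon)\asymp\sigma^{-2(d-1)/(d+1)}$. In the example, this is the point at which a typical hyperplane is nearly tangent to about one sphere.

Three questions remain.

- Our constants depend on $d$ and $r$ and have not been made explicit. A numerical privacy guarantee would require tracking them.
- The converse concerns total weight. We do not show that the dependence on the width in Corollary 2 is optimal.
- For the hyperbolic tangent output we prove only a lower bound, and only for polynomially small tolerances.

## Appendix A: Proof of Lemma 1

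Let $\|\cdot\|_x$ be the norm with unit ball $M_x$, and put
$$\psi_x(v)=\Psi(x+v)-\Psi(x)-\nabla\Psi(x)\cdot v\ge0.$$
Then $D_x(v)=\psi_x(v)+\psi_x(-v)$. By convexity, $D_x(v)\le\|v\|_x$ when $\|v\|_x\le1$, and $D_x(v)\ge\|v\|_x$ otherwise.

**Comparison of nearby norms.** If $\|w\|_x,\|v\|_x\le1/4$, then
$$D_{x+w}(v)\le\psi_x(w+v)+\psi_x(w-v)\le1.$$
Hence $\|\cdot\|_{x+w}\le4\|\cdot\|_x$. If $\|w\|_x\le1/16$, then $\|w\|_{x+w}\le1/4$, and the two points can be interchanged. Thus
$$\|z-x\|_x\le\tfrac1{16}\quad\Longrightarrow\quad\tfrac14M_x\subset M_z\subset4M_x.\tag{10}$$

**Parts (a) and (b).** Let $\tau=1/(544\sqrt d)$. Choose a maximal family of points $x_i\in B$ for which the sets $x_i+\tau M_i$ are disjoint, where $M_i=M_{x_i}$. The family is finite because, by (3), each $M_i$ contains $B_{c\sigma^2}$. Write $\|\cdot\|_i$ for the corresponding norms.

John's theorem [16] provides ellipsoids with
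$$E_i\subset\tfrac1{16}M_i\subset\sqrt d\,E_i.$$
Together with (10), this proves (b).

For $x\in B$, maximality shows that $x+\tau M_x$ meets some $x_i+\tau M_i$. Applying (10) at a common point gives $\|x-x_i\|_i\le17\tau$. Therefore $x\in x_i+\frac12E_i$.

If $x_j+E_j$ meets $x_i+E_i$, then $\frac1{16}M_i\subset M_j\subset16M_i$ by (10). It follows that $x_j\in x_i+2M_i$ and $\|T_j^{-1}T_i\|\le16\sqrt d$. For fixed $i$, the corresponding sets $x_j+\frac\tau{16}M_i$ are disjoint. Comparing volumes shows that there are at most $C$ such indices $j$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$, supported in $B_1$ and equal to $1$ on $B_{1/2}$. Put
$$\zeta_i(x)=\zeta(T_i^{-1}(x-x_i)),\qquad\pi_i=\zeta_i\prod_{j<i}(1-\zeta_j).$$
These functions satisfy (a). By the previous paragraph, the derivatives of $\pi_i(x_i+T_i\,\cdot)$ up to order $d+2$ are bounded by $C$.

**Part (c).** Fix $x$ and $v\in M_x$. Let $S$ have law $e^{x\cdot\xi-\Lambda(x)}\mu(d\xi)$, and put $\Xi=v\cdot(S-\mathbb ES)$. The numbers $\log\mathbb Ee^{\Xi}$ and $\log\mathbb Ee^{-\Xi}$ are nonnegative, and their sum is at most $D_x(v)\le1$. Hence $\mathbb E|\Xi|^j\le2e\,j!$. By (2),
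$$\eta(x+tv)=\frac{\mathbb E[y(S)e^{t\Xi}]}{\mathbb E[e^{t\Xi}]}.$$
The denominator equals $1$ at $t=0$, so the quotient rule gives $|\partial_v^j\eta(x)|\le C$ for $j\le d+2$.

By (b), this applies to all $x\in x_i+E_i$ and $v\in E_i$. Polarization then bounds the mixed derivatives of $\eta(x_i+T_i\,\cdot)$ on $B_1$. The product rule gives (c).

**Part (d).** We pack translates of the polar bodies $M_i^\circ$ into a ball. Consider the closed convex sets
$$P_i=\{a:\Psi(x_i+v)\ge\Psi(x_i)+a\cdot v-1\text{ for all }v\}.$$
Taking $v=a/|a|$ and using (3) shows that $P_i\subset B_{C/\sigma^2}$.

We claim that $M_i^\circ\subset P_i-P_i$. Let $b\in M_i^\circ$ and $\psi=\psi_{x_i}$. Since $b\cdot v\le\|v\|_i\le1+D_{x_i}(v)$,
$$b\cdot v-\psi(-v)\le1+\psi(v).$$
The left side is concave and the right side is convex. So an affine function $a\cdot v+\gamma$ lies between them, and setting $v=0$ shows that $0\le\gamma\le1$. Hence, for all $v$,
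$$\psi(v)\ge a\cdot v-1,\qquad\psi(v)\ge(a-b)\cdot v-1.$$
Both $\nabla\Psi(x_i)+a$ and $\nabla\Psi(x_i)+a-b$ thus belong to $P_i$, which proves the claim.

Let $a_i$ be the centroid of $P_i$. Minkowski's inclusion $a_i-P_i\subset d(P_i-a_i)$ [16] gives $P_i-P_i\subset(d+1)(P_i-a_i)$. Therefore $a_i+\frac1{d+1}M_i^\circ\subset P_i$. Define
$$P_i'=a_i+\tfrac1{2(d+1)}M_i^\circ.$$

We show that these sets have bounded overlap. Fix a point $b$, and let $J=\{i:b\in P_i'\}$. For $i,j\in J$ and $a\in b+\frac1{2(d+1)}M_i^\circ$, we have $a\in P_i$ and $b\in P_j$. Adding the two defining inequalities yields
$$(a-b)\cdot(x_j-x_i)\le2.$$
Taking the supremum over $a$ gives $\|x_j-x_i\|_i\le4(d+1)$.

In the single norm $\max_{i\in J}\|\cdot\|_i$, the points $x_j$ with $j\in J$ therefore have diameter at most $8(d+1)$. They are also $\tau$-separated in this norm. A volume comparison gives $|J|\le C$.

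Consequently $\sum_i\mathrm{vol}(M_i^\circ)\le C\sigma^{-2d}$. Finally, $M_i\subset16\sqrt d\,E_i$ implies $\mathrm{vol}(M_i^\circ)\ge c/\mathrm{vol}(E_i)$, and (d) follows. ∎

## Appendix B: Proof of Lemma 5

The function $\mathcal Th(u,\cdot)$ is the Radon transform of $\chi h$ convolved with $\lambda w(-\lambda\,\cdot)$. Since $w=W^{(d+2)}$, we have $|\hat w(\omega)|^2\le C|\omega|^{d-1}$. The Fourier slice theorem and Plancherel's identity give
$$\|\mathcal Th\|_{L^2}^2\le C\lambda^{-(d-1)}\iint|\omega|^{d-1}|\widehat{\chi h}(\omega u)|^2\,d\omega\,du\le C\lambda^{-(d-1)}\|\chi h\|_{L^2}^2.$$
As $\lambda\ge1$, the function $\mathcal Th$ vanishes for $|b|>C$. This proves the first inequality.

By that inequality and linearity, it suffices to show $\|\mathcal Th\|_{L^1}\le C\lambda^{-d-m}$ for a constant or a single neuron. So let $h$ be $1$, or $\mathrm{sgn}(e\cdot x-b_0)$ when $m=0$, or $(e\cdot x-b_0)_+$ when $m=1$, where $|e|=1$.

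Let $u_\perp$ be the component of $u$ orthogonal to $e$. When $u_\perp\ne0$, put $v=u_\perp/|u_\perp|$. For $j\in\{0,d\}$, the distribution $\partial_u^{m+1}\partial_v^j(\chi h)$ is a measure of total mass at most $C$. Indeed, $\partial_v$ acts only on $\chi$, and the remaining derivatives produce at worst a bounded density on the hyperplane $e\cdot x=b_0$. Moreover,
$$w\big(\lambda(u\cdot x-b)\big)=\frac{\partial_u^{m+1}\partial_v^j\big[W^{(d+1-m-j)}\big(\lambda(u\cdot x-b)\big)\big]}{\lambda^{m+1}(\lambda|u_\perp|)^j},$$
where the directional derivatives act on $x$. When $u_\perp=0$, we use only $j=0$.

Integrating by parts in $x$, and then integrating in $b$, gives
$$\int|\mathcal Th(u,b)|\,db\le C\lambda^{-m-1}\min\{1,(\lambda|u_\perp|)^{-d}\}.$$
The set $\{u:|u_\perp|\le t\}$ has measure at most $Ct^{d-1}$. So the minimum integrates to at most $C\lambda^{-(d-1)}$, as required. ∎

## Appendix C: Proof of Lemma 6

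The function $\Theta$ is odd, $\beta$ is radial, and the active balls $z_i+B_{2s}$ are disjoint subsets of $B_{1/4}$. Therefore
$$\mathcal T(\Theta\circ G)(u,b)=\sum_{i\text{ active}}\alpha_i\gamma(b-u\cdot z_i),\qquad\gamma(b):=\lambda\int\Theta(\beta(x))\,w(\lambda(x_1-b))\,dx,$$
where $x_1$ denotes the first coordinate.

**One sphere.** Substitute $x=(s+\xi/\lambda,\sqrt{s/\lambda}\,\zeta)$, with $\xi\in\mathbb R$ and $\zeta\in\mathbb R^{d-1}$. For $d=1$ the variable $\zeta$ is absent. Since $\lambda s=L$,
$$\lambda|x|=\sqrt{(L+\xi)^2+L|\zeta|^2}.$$
In these coordinates $\Theta(\beta(x))$ is a function $\Phi_L(\xi,\zeta)$ that depends on the parameters only through $L$, and
$$\gamma(s+t/\lambda)=(s/\lambda)^{(d-1)/2}\iint\Phi_L(\xi,\zeta)\,w(\xi-t)\,d\zeta\,d\xi.$$

As $L\to\infty$, we have $\lambda|x|-L\to\xi+|\zeta|^2/2$. By (7),
$$\Phi_L(\xi,\zeta)\to\Phi(\xi,\zeta):=\Theta\Big(\frac1{2(1+e^{2\xi+|\zeta|^2})}\Big).$$
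On the support of $\beta$ we have $\lambda|x|\le2L$. There, (7) gives $Q(x)\ge ce^{2(\lambda|x|-L)}$, and
$$\lambda|x|-L=\frac{2L\xi+\xi^2+L|\zeta|^2}{\lambda|x|+L}\ge\frac{|\zeta|^2}3-2|\xi|.$$
Thus $0\le\Phi_L\le Ce^{4|\xi|-2|\zeta|^2/3}$. By dominated convergence, $\Phi_L\to\Phi$ in $L^1$ on every slab where $\xi$ is bounded.

The function $H(\xi)=\int\Phi(\xi,\zeta)\,d\zeta$ is continuous and positive, and it tends to $0$ as $\xi\to+\infty$. It is not a polynomial, so we can fix $W\in C_c^\infty(\mathbb R)$ with $\int HW^{(d+2)}\ne0$. By continuity in $t$, there is a constant $t_0\in(0,1]$ such that, for all large $L$,
$$|\gamma(b)|\ge c(s/\lambda)^{(d-1)/2}\qquad\text{for }b\in I:=[s-t_0/\lambda,\ s+t_0/\lambda].\tag{11}$$

**Many spheres.** Let $\mathcal N(u,b)$ count the active $i$ with $b-u\cdot z_i\in I$. The number of active centers has order $s^{-d}$, so $\int\mathcal N\asymp\nu$.

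For $d\ge2$, a pair $i\ne j$ contributes to $\int\mathcal N^2$ at most
$$|I|\;\mathbb P\big(|U\cdot(z_i-z_j)|\le|I|\big)\le\frac{C}{\lambda^2|z_i-z_j|}.$$
Also $\sum_{j\ne i}|z_i-z_j|^{-1}\le Cs^{-d}$ when $d\ge2$. For $d=1$, distinct pairs contribute nothing, because $|I|\le2/\lambda<8s$. In both cases,
$$\int\mathcal N^2\le C(\nu+\nu^2).$$
Hölder's inequality now yields
$$\int\sqrt{\mathcal N}\ge\frac{(\int\mathcal N)^{3/2}}{(\int\mathcal N^2)^{1/2}}\ge c\sqrt\nu\,\min\{1,\sqrt\nu\}.$$

Choose the active signs independently and uniformly. By Khintchine's inequality and (11),
$$\mathbb E_\alpha\|\mathcal T(\Theta\circ G)\|_{L^1}\ge c(s/\lambda)^{(d-1)/2}\int\sqrt{\mathcal N}.$$
Since $(s/\lambda)^{(d-1)/2}\sqrt\nu=\lambda^{-(d-1)/2}L^{-1/2}$, some choice of signs gives the claimed bound. ∎
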